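# Invexity for Variational Problems with Second Order Derivatives on Curved Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb R^n$, $n\ge2$, carry a smooth complete Riemannian metric which is not flat. Functionals $\int(|\nabla_t\dot x|^r+W(t,x,\dot x))\,dt$, with $r\ge1$ and $W$ smooth, are considered on curves with clamped ends. Invexity with respect to a smooth kernel $\eta(t,x,u)$ is shown to force nonpositive curvature and $r\in\{1,2\}$. Both exponents occur, although no change of the state variable makes these functionals convex. On a symmetric space of nonpositive curvature with least sectional curvature $-\kappa^2<0$, the functional with $W=c|\dot x|^{2r}$, $c\geq 0$, is invex exactly when $r\in\{1,2\}$ and $c\ge(r\kappa)^r$. For $r=1$ its invexity forces the space to be symmetric. Consequences for interpolating splines, Wolfe type duality, natural boundary values and second order differences are also obtained.

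**2020 Mathematics Subject Classifications:** Primary 49K05; Secondary 26B25, 53C35, 65D07, 90C29.

**Key Words and Phrases:** Variational problem; Invexity; Higher order derivatives; Symmetric space; Riemannian spline; Wolfe type vector dual.

## 1. Introduction

Invexity was introduced by Hanson [7]. Its name, due to Craven [5], recalls that a convex function remains invex after a change of variables. Mond, Chandra and Husain [14] carried the notion over to variational problems. With an unrestricted kernel, invexity says only that stationary points are minimizers [2]. In variational problems, however, the kernel $\eta(t,x,u)$ depends only on the current values of the two curves, and this is a serious restriction.

In [12], Husain, Ahmed and Mattoo defined invexity for integrands containing $\ddot x$. They used it, with its generalizations, to study duality for multiobjective problems with square root terms. Their definition raises a question: *which second order functionals are invex without being convex in some other coordinates?*

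For first order integrands, curvature is a familiar source of invexity. In nonpositive curvature the energy $\int|\dot x|^2dt$ is convex along geodesic homotopies (cf. Hartman [9]), and convexity along curves yields a kernel (Pini [17]; see [15] for recent constructions of kernels).

For second order integrands much less is known. The stationary curves of $\int|\nabla_t\dot x|^2dt$ are the Riemannian cubics of Noakes, Heinzinger and Paden [16]. Their second variation was studied in [3], and existence theorems for cubics and splines were proved in [6, 10, 13]. The uniqueness theorems known to us are local [4] or require finely spaced data [8]. Similarly, the second order difference of Bačák, Bergmann, Steidl and Weinmann [1] is not jointly convex in general, even in nonpositive curvature.

This paper treats the question for integrands $|\nabla_t\dot x|^r+W(t,x,\dot x)$, where $r\ge1$, the metric is complete and not flat, and $W$ and the kernel are smooth. For clamped ends we prove the following.

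- Invexity forces nonpositive curvature, and the leading term must be a quadratic form ($r=2$) or the square root of one ($r=1$).
- For $r=1$ a suitable $W$ exists whenever the curvature is nonpositive. The choice $W=c|\dot x|^2$, $c\ge0$, works exactly on symmetric spaces with curvature in $[-c^2,0]$.
- For $r=2$ the choice $W=c|\dot x|^4$, $c\ge0$, works on a symmetric space exactly when the curvature lies in $[-c/4,0]$. It also works for large $c$ if the curvature has a negative upper bound and $R,\nabla R,\nabla^2R$ are bounded.

In the cases of the last item, the cubic spline energy with this quartic term has exactly one stationary interpolant, for arbitrary data. We also construct problems of the type in [12] with a common kernel and nonconvex smooth parts. Finally, we show that only $r=1$ survives when the ends are free, and we find the sharp quadratic correction which makes the second order difference of [1] convex.

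## 2. Pre-requisites

Let $I=[0,1]$ and $D=d/dt$. Throughout, $M$ is $\mathbb R^n$, $n\ge2$, with a smooth complete Riemannian metric $G$. Inner products, norms and the distance $d$ refer to $G$. We write $\nabla$ for the Levi-Civita connection, $\Gamma$ for its Christoffel symbols and $\sec$ for sectional curvature. Our conventions are

$$R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]},\qquad k(v,p)=\langle R(v,p)v,p\rangle=-\sec(v,p)\,|v\wedge p|^2 .$$

Since $M$ is complete and simply connected, it is a symmetric space exactly when $\nabla R=0$.

Let $K$ be the space of $C^1$, piecewise smooth curves $x:I\to M$. Let $K_0$ consist of those satisfying the boundary conditions of [12],

$$x(0)=0=x(1),\qquad \dot x(0)=0=\dot x(1).$$

For $r\ge1$, smooth $W$ and $c\ge0$, put

$$\Phi_{r,W}(x)=\int_I\big(|\nabla_t\dot x|^r+W(t,x,\dot x)\big)dt,\qquad E_{r,c}(x)=\int_I\big(|\nabla_t\dot x|^r+c|\dot x|^{2r}\big)dt,$$

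where $\nabla_t\dot x=\ddot x+\Gamma(x)(\dot x,\dot x)$. The power $2r$ is the one for which both terms scale alike under a linear change of time.

**Definition 2.1** (Invexity). A *kernel* is a smooth map $\eta:I\times\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ with $\eta(t,u,u)=0$. Its value $\eta(t,x,u)$ is regarded as a tangent vector at $u$. A functional $\Phi$ is *invex* on $K_0$, or on $K$, if for some kernel and all $x,u$ in that class

$$\Phi(x)-\Phi(u)\ge\Phi'\big(u;\eta(\cdot,x,u)\big).$$

Here $\Phi'$ is the one-sided directional derivative.

For a $C^1$ integrand $\phi$ the right side is $\int_I(\eta^T\phi_x+(D\eta)^T\phi_{\dot x}+(D^2\eta)^T\phi_{\ddot x})\,dt$, evaluated along $u$. The definition in [12] also asks that $D\eta=0$ when $\dot x=\dot u$. That condition is used there only at the end points, where it holds automatically on $K_0$. We do not impose it elsewhere.

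A *geodesic variation* is a family $x_s(t)=\exp_{u(t)}(sv(t))$, with $u$ and $v$ of class $C^1$ and piecewise smooth.

**Definition 2.2** (Geodesic Convexity). Let $\sec\le0$, so that $\log_u=\exp_u^{-1}$ is globally defined and smooth. A functional $\Phi$ is *geodesically convex* on a class of curves if $s\mapsto\Phi(\exp_u(s\log_ux))$ is convex on $[0,1]$ for all $x,u$ in the class.

Taking the right derivative at $s=0$ shows that a geodesically convex $\Phi_{r,W}$ is invex with kernel $\log_ux$.

Along a geodesic variation we always write

$$p=\partial_tx_s,\quad a=\nabla_tp,\quad v=\partial_sx_s,\quad w=\nabla_tv,\quad b=\nabla_tw+R(v,p)p,$$

$$H=|w|^2+k(v,p),\qquad \Theta(p,v,w)=4R(v,p)w+(\nabla_vR)(v,p)p+(\nabla_pR)(v,p)v .$$

We also put $W''=\partial_s^2W(t,x_s,p)$. This is a smooth function of $(t,x_s,p,v,w)$. The next lemma is a pointwise form of the second variation formula (cf. [3]).

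**Lemma 2.1.** *Along a geodesic variation, $\nabla_sa=b$ and $\nabla_sb=R(v,a)v+\Theta$. Moreover,*

$$\tfrac12\partial_s^2|p|^2=H,\qquad \tfrac12\partial_s^2|a|^2=|b|^2+k(v,a)+\langle a,\Theta\rangle. \tag{2.1}$$

*Proof.* We have $\nabla_sv=0$, $\nabla_sp=w$ and $\nabla_s\nabla_t=\nabla_t\nabla_s+R(v,p)$. Hence $\nabla_sw=R(v,p)v$ and $\nabla_sa=b$. Differentiating once more,

$$\begin{aligned}\nabla_sb&=\nabla_t\big(R(v,p)v\big)+R(v,p)w+\nabla_s\big(R(v,p)p\big)\\&=R(v,a)v+3R(v,p)w+R(w,p)v+R(v,w)p+(\nabla_pR)(v,p)v+(\nabla_vR)(v,p)p.\end{aligned}$$

By the first Bianchi identity, $R(w,p)v+R(v,w)p=R(v,p)w$. This gives the formula for $\nabla_sb$, and (2.1) follows. ∎

**Lemma 2.2** ([11, Chapters IV and V]). *Let $\nabla R=0$ and $-\kappa^2\le\sec\le0$, where $\kappa\ge0$. Then the parallel symmetric bilinear form $\mathcal R(v\wedge p,w\wedge z)=\langle R(v,p)w,z\rangle$ on $\Lambda^2TM$ is positive semidefinite. Consequently,*

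$$|R(v,p)w|\le\kappa|w|\,k(v,p)^{1/2}. \tag{2.2}$$

Indeed, $M$ is a product of a Euclidean space and irreducible spaces of noncompact type. On each of the latter, $\mathcal R$ is a positive multiple of $-\mathsf B([v,p],[w,z])$, where the Killing form $\mathsf B$ is negative definite on the isotropy algebra. Inequality (2.2) follows from the Schwarz inequality for $\mathcal R$. We denote the seminorm of $\mathcal R$ by $\|\cdot\|$.

## 3. Necessary Conditions

In this section, we determine the restrictions that invexity places on the kernel, the metric and the exponent. Except in Corollary 3.1, we assume that $\Phi=\Phi_{r,W}$ is invex on $K_0$ with kernel $\eta$. Expand

$$\eta(t,\exp_u\xi,u)=P(t,u)\xi+\tfrac12S(t,u)(\xi,\xi)+O(|\xi|^3),$$

with $S$ symmetric. Put $\psi(a)=|a|^r$. For $a\ne0$,

$$\psi'(a)=r|a|^{r-2}a,\qquad \psi''(a)[b,b]=r|a|^{r-2}\Big(|b|^2+(r-2)\frac{\langle a,b\rangle^2}{|a|^2}\Big)\le r^2|a|^{r-2}|b|^2. \tag{3.1}$$

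Let $J\subset(0,1)$ be a compact interval. A *test pair* $(u,v)$ consists of a curve on $J$ and a field along it, both $C^1$ and piecewise smooth, with $v=w=0$ at the ends of $J$. We extend $u$ to an element of $K_0$ and $v$ by zero, so that $x_s\in K_0$. The pair is *regular* if $r=2$ or if $|a|$ is bounded away from zero on $J$.

**Lemma 3.1.** *We have $P=\mathrm{Id}$. Every regular test pair satisfies $\int_Jq(a,b)\,dt\ge0$, where*

$$q(a,b)=\psi''(a)[b,b]+\big\langle\psi'(a),\,R(v,a)v-(\nabla_aS)(v,v)-2S(v,b)+\Theta_S\big\rangle+q_S .$$

*Here $\Theta_S$ and $q_S$ are smooth functions of $(t,u,p,v,w)$ alone. They equal $\Theta$ and $W''$ if $S\equiv0$.*

*Proof.* For a regular pair, the function

$$s\mapsto\Phi(x_s)-\Phi(u)-\Phi'\big(u;\eta(\cdot,x_s,u)\big) \tag{3.2}$$

is smooth near $0$, nonnegative, and zero at $0$. Its first derivative therefore vanishes at $0$, that is, $\Phi'(u;v-Pv)=0$.

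Take $u$ smooth and $v=\chi\xi$, where $\xi$ is a coordinate field and $\chi$ is any smooth function supported inside $J$. It follows that the Euler–Lagrange expression of $u$ is pointwise orthogonal to $Z=\xi-P\xi$. This expression is $\psi''(a)u^{(4)}$ plus terms of order at most three. Since $J$ may be short, the four-jet of $u$ at a point is arbitrary, subject to $a\ne0$. Thus $\psi''(a)Z=0$ for every $a\ne0$. Choosing $a\perp Z$ in (3.1) gives $Z=0$. Hence $P=\mathrm{Id}$.

The second derivative of (3.2) now gives $\partial_s^2\Phi(x_s)|_{s=0}\ge\Phi'(u;S(v,v))$. For a field $Z$ supported in $J$,

$$\Phi'(u;Z)=\int_J\big(\langle\psi'(a),\nabla_t^2Z+R(Z,p)p\rangle+W_x^TZ+W_{\dot x}^TDZ\big)dt .$$

Moreover, $\nabla_t^2(S(v,v))$ equals $(\nabla_aS)(v,v)+2S(v,b)$ plus a function of $(t,u,p,v,w)$. Lemma 2.1 completes the proof. ∎

The next lemma uses the classical device of rapidly alternating derivatives [19].

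**Lemma 3.2.** *Let $(u,v)$ be any test pair, and let $\theta_i$ be finitely many positive constants with sum $1$. Let $a_i,b_i$ be piecewise smooth fields along $u$, possibly with jumps, such that each $|a_i|$ is bounded away from zero and*

$$\sum\theta_ia_i=a,\qquad\sum\theta_ib_i=b .$$

*Then $\sum\theta_i\int_Jq(a_i,b_i)\,dt\ge0$, where the arguments $(t,u,p,v,w)$ of $q$ are those of the given pair.*

*Proof.* Write $Y=(u,v)$ in coordinates. The map $\ddot Y\mapsto(a,b)$ is an affine bijection depending smoothly on $(Y,\dot Y)$. Let $Y_i$ correspond to $(a_i,b_i)$, so that $\sum\theta_iY_i=\ddot Y$.

Divide $J$ into $m$ equal intervals, and divide each of them in the proportions $\theta_i$. Let $Y^m$ have the initial value and initial derivative of $Y$, and let $\ddot Y^m=Y_i$ on the $i$-th pieces. Then $\ddot Y^m\to\ddot Y$ weak\* in $L^\infty$, so $Y^m\to Y$ in $C^1$. Adding cubic polynomials which tend to zero restores the conditions at the right end.

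For large $m$ we obtain regular test pairs. Since $q$ is uniformly continuous on compact sets where $a\ne0$, their integrals converge to the stated sum. ∎

In the proofs below, $\chi$ denotes a smooth function supported inside $J$.

**Theorem 3.1** (The Kernel). *If $\Phi_{r,W}$ is invex on $K_0$, then $P=\mathrm{Id}$, $S=0$ and $\sec\le0$.*

*Proof.* Take $u$ constant and $v=\chi\xi$. Here $\xi,\beta,e$ are fixed tangent vectors with $|e|=1$. Apply Lemma 3.2 with equal weights and

$$a_\pm=\pm Ne,\qquad b_\pm=b\pm N\chi\beta .$$

Divide by $rN^r$ and let $N\to\infty$. Since $\chi$ is arbitrary, (3.1) gives, at every $(t,u)$,

$$r|\beta|^2+k(\xi,e)-\langle(\nabla_eS)(\xi,\xi),e\rangle-2\langle S(\xi,\beta),e\rangle\ge0. \tag{3.3}$$

Fix $t$, and let $e$ be the tangent field of a unit speed geodesic defined on $\mathbb R$. Define $\zeta$ along it by $\langle\zeta,\beta\rangle=\langle S(e,\beta),e\rangle$, and put $\sigma=\langle\zeta,e\rangle$. With $\xi=e$ and $\beta=\zeta/r$, inequality (3.3) becomes

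$$\sigma'\le-|\zeta|^2/r\le-\sigma^2/r .$$

If $\sigma$ were negative or positive somewhere, it would blow up in finite forward or backward time, respectively. Hence $\sigma\equiv0$, and then $\zeta\equiv0$.

Thus $\langle S(\beta,e),e\rangle=0$ for all $\beta$ and $e$. The trilinear form $\langle S(\cdot,\cdot),\cdot\rangle$ is symmetric in its first two arguments and skew in its last two, so it vanishes. Finally, (3.3) with $\beta=0$ gives $k\ge0$. ∎

By a *change of the state variable* we mean $y=h(t,x)$, where $h$ is smooth and each $h(t,\cdot)$ is a diffeomorphism of $\mathbb R^n$ onto a convex open set.

**Corollary 3.1.** *If $M$ is not flat, no change of the state variable makes any $\Phi_{r,W}$ convex on $K_0$.*

*Proof.* Otherwise $\eta=h_x(t,u)^{-1}(h(t,x)-h(t,u))$ would be a kernel for $\Phi_{r,W}$, with $S=h_x^{-1}\nabla^2h$. By Theorem 3.1, the differentials of the components of $h(t,\cdot)$ would form a parallel coframe. This forces $R=0$. ∎

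**Theorem 3.2** (The Two Exponents). *If $\Phi_{r,W}$ is invex on $K_0$ and $r\notin\{1,2\}$, then $M$ is flat.*

*Proof.* Let $u$ be a unit speed geodesic on $J$, and let $e$ be a parallel unit field along it. For $\delta\in\mathbb R$ put

$$v=\chi\,\big(e+\delta N^{-1}\sin(Nt)\,p\big).$$

Then $a=0$ and, as $N\to\infty$,

$$w=\dot\chi e+\delta\chi\cos(Nt)p+O(N^{-1}),\qquad b=-\delta N\chi\sin(Nt)p+O(1),\qquad |k(v,e)|\le C\delta^2N^{-2}.$$

Here and below $C$ is independent of $\delta$ and $N$.

Let $\varepsilon(t)=\pm1$ be the sign of $\cos Nt$. Apply Lemma 3.2 with

$$\theta_1=\tfrac13,\quad\theta_2=\tfrac23,\quad a_1=2N^2\varepsilon e,\quad a_2=-N^2\varepsilon e,\quad b_1=b_2=b .$$

The accelerations have mean zero, but

$$\sum\theta_i\psi'(a_i)=\mu N^{2r-2}\varepsilon e,\qquad \mu=\tfrac r3(2^{r-1}-2),$$

and $\mu\ne0$ because $r\ne2$.

We have $S=0$ by Theorem 3.1. The terms $\psi''(a_i)[b,b]$ and $r|a_i|^{r-2}k(v,a_i)$ are at most $(C\delta^2+o(1))N^{2r-2}$. The term $W''$ is bounded, and so is $o(N^{2r-2})$ because $r>1$. Also

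$$\langle e,\Theta\rangle=\langle e,\Theta(p,\chi e,\dot\chi e)\rangle-4\delta\chi^2\cos(Nt)\,k(e,p)+O(N^{-1}).$$

Divide by $N^{2r-2}$, and use the weak limits $\varepsilon\rightharpoonup0$ and $\varepsilon\cos Nt\rightharpoonup2/\pi$. We obtain

$$0\le C\delta^2-\frac{8\mu\delta}{\pi}\int_J\chi^2k(e,p)\,dt\qquad\text{for all }\delta\in\mathbb R .$$

The integral must vanish. Since $\chi$, $u$ and $e$ are arbitrary, $k\equiv0$. ∎

## 4. Square Root Type Functionals

In this section, we treat the case $r=1$. The first order term acts as a control function for the acceleration, in the spirit of delta-convex mappings [18].

**Lemma 4.1.** *Suppose that $\sec\le0$ and that $W''\ge|\Theta|$ identically. Then $|a|+W$ is convex in $s$ along every geodesic variation.*

*Proof.* Put $\ell=(\epsilon^2+|a|^2)^{1/2}$ with $\epsilon>0$. By (2.1),

$$\partial_s^2\ell=\frac{|b|^2+k(v,a)+\langle a,\Theta\rangle}{\ell}-\frac{\langle a,b\rangle^2}{\ell^3}\ge-|\Theta| .$$

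Thus $\ell+W$ is convex in $s$. Let $\epsilon\to0$. ∎

**Theorem 4.1** (Nonpositive Curvature). *There is a smooth $W$ for which $\Phi_{1,W}$ is invex on $K_0$ if and only if $\sec\le0$. In that case $W$ can be chosen so that $\Phi_{1,W}$ is geodesically convex on $K$.*

*Proof.* Necessity is part of Theorem 3.1.

Let $\sec\le0$. The function $\omega=|p|^2+d(x,0)^2$ is smooth and proper on $TM$. By (2.1) and Hessian comparison, $\partial_s^2\omega\ge2(|w|^2+|v|^2)$. Since $\Theta$ is quadratic in $(v,w)$, there is a nonnegative nondecreasing function $C$ with

$$|\Theta|\le C(\omega)(|v|^2+|w|^2).$$

Choose a smooth convex $\Psi$ with $\Psi'\ge C$ on $[0,\infty)$. Then Lemma 4.1 applies to $W=\Psi(\omega)$. ∎

**Theorem 4.2** (Characterization of Symmetric Spaces). *For $c\ge0$, the functional $E_{1,c}$ is invex on $K_0$ if and only if*

$$\nabla R=0\quad\text{and}\quad-c^2\le\sec\le0. \tag{4.1}$$

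*In that case its integrand is convex along every geodesic variation.*

*Proof.* Under (4.1), inequality (2.2) gives

$$|\Theta|\le4c|w|\,k(v,p)^{1/2}\le2cH=W'',$$

and Lemma 4.1 applies.

Conversely, let $E_{1,c}$ be invex on $K_0$. By Theorem 3.1 and (3.1), we have $\sec\le0$ and

$$q(a,b)\le\frac{|b|^2+k(v,a)+\langle a,\Theta\rangle}{|a|}+2cH .$$

Take a smooth test pair with $v=\chi e$, where the field $e$ vanishes nowhere. Let $\nu$ be a smooth unit field along $u$. For $0<\theta<1$ and $\epsilon>0$ put $a_*=(a-\theta\epsilon\nu)/(1-\theta)$. Apply Lemma 3.2 to the three pairs

$$(\epsilon\nu,\,0),\qquad(a_\pm,b_\pm)=\Big(a_*\pm Ne,\ \frac b{1-\theta}\Big),$$

with weights $\theta$, $\frac{1-\theta}2$, $\frac{1-\theta}2$.

The quantity $k(v,a_\pm)=k(v,a_*)$ is independent of $N$. As $N\to\infty$, we have $|a_\pm|\to\infty$ and $a_+/|a_+|+a_-/|a_-|\to0$ uniformly. Letting $N\to\infty$, then $\epsilon\to0$, and then $\theta\to1$, we obtain

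$$\int_J\big(\langle\nu,\Theta\rangle+2cH\big)dt\ge0. \tag{4.2}$$

We next make (4.2) pointwise. Fix a point and tangent vectors $p_0,v_0,w_0,\nu_0$ there, with $v_0\ne0$ and $|\nu_0|=1$. In normal coordinates at this point take

$$u=N^{-1}\sin(N^2t)p_0,\qquad e=v_0+N^{-1}\sin(N^2t)w_0,$$

and let $\nu$ be the normalization of $\nu_0$ along $u$. Since $\Gamma(u)=O(N^{-1})$,

$$p=N\cos(N^2t)p_0,\qquad v=\chi v_0+O(N^{-1}),\qquad w=N\chi\cos(N^2t)w_0+O(1).$$

Up to $O(N)$, the integrand of (4.2) is $N^2\chi^2\cos^2(N^2t)$ times its value at $(p_0,v_0,w_0,\nu_0)$. That value is therefore nonnegative. Hence, at every point and for all $p,v,w$,

$$|\Theta(p,v,w)|\le2c\big(|w|^2+k(v,p)\big). \tag{4.3}$$

Put $w=0$ and $p=v+\tau z$ in (4.3). The right side is $O(\tau^2)$, while

$$\Theta=2\tau(\nabla_vR)(v,z)v+O(\tau^2).$$

Thus $(\nabla_vR)(v,z)v=0$ for all $v,z$.

This implies $\nabla R=0$ by a classical argument. The Jacobi equation along each geodesic has constant coefficients in a parallel frame. Its solutions vanishing at time $0$ are therefore odd. Hence the geodesic reflection in any point is an isometry. Its differential at that point is $-\mathrm{Id}$, which gives $\nabla R=-\nabla R$ there.

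Finally, take $v,p$ orthonormal, $k=k(v,p)$ and $w=k^{1/2}v$. Then $\langle\Theta,p\rangle=4k^{3/2}$, and (4.3) gives $4k^{3/2}\le4ck$. Thus $k\le c^2$. ∎

## 5. Quadratic Type Functionals

In this section, we treat the case $r=2$. Here the term $\langle a,\Theta\rangle$ in (2.1) is linear in $a$, so it can be integrated by parts.

**Theorem 5.1** (Sharp Constant). *Let $\nabla R=0$ and $c\ge0$. Then $E_{2,c}$ is invex on $K_0$ if and only if $-c/4\le\sec\le0$. In that case it is strictly geodesically convex on the curves in $K$ joining any two given points.*

*Proof.* By Theorem 3.1 we may assume $\sec\le0$. Since $R$ is parallel, $\sec$ has a least value $-\kappa^2$. Put

$$X=v\wedge p,\qquad Y=v\wedge a,\qquad Z=w\wedge p,\qquad\rho=R(v,p)p .$$

Then $\nabla_tX=Y+Z$ and $\nabla_tZ=(b-\rho)\wedge p+w\wedge a$. Therefore

$$D\,\mathcal R(X,Z)=\mathcal R(Y,Z)+\|Z\|^2-\langle\rho,b-\rho\rangle+\langle R(v,p)w,a\rangle .$$

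Since $\Theta=4R(v,p)w$ and $k(v,a)=\|Y\|^2$, substitution in (2.1) gives

$$\tfrac12\partial_s^2|a|^2=|b+2\rho|^2+\|Y-2Z\|^2-8|\rho|^2-8\|Z\|^2+4D\,\mathcal R(X,Z).$$

Also $\frac12\partial_s^2|p|^4=2|p|^2H+4\langle p,w\rangle^2$. The function $\mathcal R(X,Z)$ is continuous and vanishes where $v=0$. Hence, if $v(0)=v(1)=0$,

$$\tfrac12\partial_s^2E_{2,c}=\int_I\Big(|b+2\rho|^2+\|Y-2Z\|^2+4c\langle p,w\rangle^2+\big[2c|p|^2H-8|\rho|^2-8\|Z\|^2\big]\Big)dt. \tag{5.1}$$

*Sufficiency.* By (2.2), $|\rho|^2\le\kappa^2|p|^2k(v,p)$. Also $\|Z\|^2\le\kappa^2|p|^2|w|^2$. The bracket in (5.1) is thus at least $2(c-4\kappa^2)|p|^2H$, which proves convexity for $c\ge4\kappa^2$.

If (5.1) vanishes for some $s$, then $b+2\rho=0$, that is, $\nabla_tw=-3\rho$. Hence $\frac12D^2|v|^2=|w|^2+3k(v,p)\ge0$. The $C^1$ function $|v|^2$ is then convex and vanishes at both ends, so $v=0$. This proves strict convexity.

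*Necessity.* Let $E_{2,c}$ be invex on $K_0$ and let $\kappa>0$. By Lemma 3.1 and Theorem 3.1, (5.1) is nonnegative at $s=0$ for every test pair.

Choose orthonormal $e_1,e_2$ with $k(e_1,e_2)=\kappa^2$. Then (2.2) forces $R(e_1,e_2)e_1=\kappa^2e_2$, and this relation is preserved by parallel transport. Choose a smooth $\varphi\not\equiv0$ supported inside $J$, and choose $\chi$ equal to $1$ near the support of $\varphi$.

On a complete manifold, the components of the velocity of a curve in a parallel frame can be prescribed arbitrarily. Thus there is a test pair with $e_1,e_2$ parallel along $u$ and

$$v=\chi e_1+3\kappa^2N^{-3}\varphi^2\cos(N^2t)\,e_2,\qquad p=\varphi\,\big(N\cos(N^2t)\,v+e_2\big).$$

For this pair, $X=\varphi\,e_1\wedge e_2$ and

$$\rho=\kappa^2N\varphi^2\cos(N^2t)e_2+O(1),\qquad b+2\rho=\nabla_tw+3\rho=O(1),\qquad|p||w|=O(1).$$

Consequently $Z$ and $Y-2Z=\nabla_tX-3Z$ are bounded, and $k(v,p)=\kappa^2\varphi^2$. So (5.1) equals

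$$2\kappa^2(c-4\kappa^2)N^2\int_J\varphi^4\cos^2(N^2t)\,dt+O(N).$$

Letting $N\to\infty$ gives $c\ge4\kappa^2$. ∎

**Remarks.** (1) Theorems 3.2, 4.2 and 5.1 together give the criterion $r\in\{1,2\}$, $c\ge(r\kappa)^r$ stated in the abstract. The two thresholds are $1$ and $4$ on hyperbolic space of curvature $-1$. They are $1/\sqrt2$ and $2$ on positive definite matrices of size at least two with the metric $\operatorname{tr}(x^{-1}\xi x^{-1}\xi)$, where $\kappa^2=1/2$.

(2) In the last test pair $H$ is bounded. Hence the energy of cubics in tension, $\int(|\nabla_t\dot x|^2+c|\dot x|^2)dt$, is not invex for any $c$ on a symmetric space which is not flat.

Unlike Theorem 4.2, the case $r=2$ does not force symmetry. The next theorem applies, for example, to all sufficiently $C^2$-small smooth perturbations of the hyperbolic metric supported in a fixed compact set.

**Theorem 5.2** (Variable Curvature). *Suppose that $\sec\le-\delta<0$ and that $R$, $\nabla R$, $\nabla^2R$ are bounded. Then, for all sufficiently large $c$, the functional $E_{2,c}$ is strictly geodesically convex on the curves in $K$ joining any two given points.*

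*Proof.* Keep the notation $X$ and $\rho$, and put

$$\alpha=|p|(|w|+|X|),\qquad\beta=|b|+|v\wedge a| .$$

Call a term *controlled* if its modulus is at most $C\alpha(\alpha+\beta)$, with $C$ depending only on $M$. Note that $|\rho|\le C\alpha$ and $|\nabla_tX|\le\alpha+\beta$. With $e=v/|v|$, define

$$U_1=\langle R(v,p)w,p\rangle,\qquad U_2=\langle p,e\rangle\,\langle(\nabla_eR)(v,p)p,v\rangle .$$

The function $U_2$ is homogeneous of degree two in $v$. It therefore extends to a $C^1$ function of $(x,p,v)$ which vanishes, together with its differential, at $v=0$. We claim that $\langle a,\Theta\rangle-D(4U_1+U_2)$ is controlled.

First,

$$\begin{aligned}DU_1-\langle R(v,p)w,a\rangle={}&\langle(\nabla_pR)(v,p)w,p\rangle+\langle R(w,p)w,p\rangle\\&+\langle R(v,a)w,p\rangle+\langle R(v,p)(b-\rho),p\rangle,\end{aligned}$$

and each term on the right is controlled. This already proves the claim where $v=0$.

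Let $v\ne0$. The second factor of $U_2$ is a quadratic form in $X$. In $DU_2$:

- the terms containing $\nabla_te$ are at most $C|p||X|^2|w|/|v|\le C|p|^2|X||w|$;
- the term containing $\nabla^2R$ is at most $C|p|^2|X|^2$;
- the terms containing $\nabla_tX$ are at most $C|p||X|(\alpha+\beta)$.

All of these are controlled. The remaining term is $\langle(\nabla_vR)(v,p)p,\langle a,e\rangle e\rangle$. It differs from $\langle(\nabla_vR)(v,p)p,a\rangle$ by at most $C|p||X||v\wedge a|$. The same bound holds for $\langle(\nabla_pR)(v,p)v,a\rangle$. This proves the claim.

Both $U_1$ and $U_2$ vanish at the ends. Put $\gamma=\frac12\min(1,\delta)$. Then $|b|^2+k(v,a)\ge\gamma\beta^2$ and $|p|^2H\ge\gamma\alpha^2$. Hence, for large $c$,

$$\tfrac12\partial_s^2E_{2,c}\ge\int_I\big(\gamma\beta^2+2c\gamma\alpha^2-C\alpha(\alpha+\beta)\big)dt\ge\frac\gamma2\int_I(\alpha^2+\beta^2)\,dt .$$

If the last integral vanishes, then $\nabla_t^2v=b-\rho=0$, and so $v=0$. ∎

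**Corollary 5.1** (Interpolation). *Let $c>0$ be such that Theorem 5.1 or Theorem 5.2 gives strict convexity. Prescribe the values of $x\in K$ at times $0=t_0<\dots<t_m=1$ and, if desired, the end velocities. Then $E_{2,c}$ has exactly one stationary curve under these conditions, and this curve is the minimizer.*

*Proof.* The conditions are preserved along $\exp_u(s\log_ux)$. By strict convexity, any stationary curve is the unique minimizer.

For existence, take a minimizing sequence in $W^{2,2}$. Its lengths are bounded, so it stays in a compact set. The speeds are bounded in $L^4$ and their derivatives are bounded in $L^2$, so the speeds are uniformly bounded. The sequence is therefore bounded in $W^{2,2}$. A subsequence converges weakly in $W^{2,2}$ and strongly in $C^1$. Its limit is a minimizer, since the integrand $L$ is convex in $\ddot x$.

On each $[t_{j-1},t_j]$, the du Bois-Reymond equation expresses $L_{\ddot x}=2G(x)a$ as an affine function plus iterated integrals of $L_{\dot x}$ and $L_x$. Hence $\ddot x$ is continuous there, and smooth by iteration. The minimizer thus belongs to $K$. ∎

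## 6. Wolfe Type Vector Duality

In this section, we return to the problem of [12]. Let $B^1(t),\dots,B^l(t)$ be continuous, symmetric and positive semidefinite.

**(VP)** Minimize $(F^1(x),\dots,F^l(x))$ over $x\in K_0$ subject to $g\le0$ on $I$, where

$$F^i(x)=\int_I\big(f^i(t,x,\dot x,\ddot x)+(x^TB^ix)^{1/2}\big)dt .$$

**(MWD)** Maximize $(\Lambda^1(u),\dots,\Lambda^l(u))$, where

$$\Lambda^i(u)=\int_I\big(f^i+u^TB^iz^i+y^Tg\big)dt .$$

The multipliers $y,z^i$ are piecewise continuous, and

$$y\ge0,\qquad (z^i)^TB^iz^i\le1,\qquad\lambda>0,\qquad\textstyle\sum\lambda^i=1 .$$

The curve $u\in K_0$ must satisfy, in the weak sense, the Euler–Lagrange equation of $\Lambda=\sum\lambda^i\Lambda^i$.

**Theorem 6.1** (Weak Duality). *Let $M$ and $c$ be as in Corollary 5.1, with $M$ not flat, and let $\alpha_i>0$. Let $V^i(t,x,\dot x)$ and the components of $g(t,x,\dot x)$ be smooth and convex along geodesic variations. There is a smooth $V^0(x)$ such that, for*

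$$f^i=\alpha_i\big(|\nabla_t\dot x|^2+c|\dot x|^4\big)+V^0+V^i,$$

*all the functionals $\Lambda$ are invex on $K_0$ with the common kernel $\log_ux$. Moreover,*

$$\textstyle\sum\lambda^iF^i(x)\ge\sum\lambda^i\Lambda^i(u)$$

*for all feasible points of (VP) and (MWD). No change of the state variable makes any $\int_If^i\,dt$ convex.*

*Proof.* The vectors $B^i(t)z$ with $z^TB^i(t)z\le1$ form a bounded set. The covariant Hessians of the functions $x\mapsto x^TB^i(t)z$ are therefore bounded below by $-C(d(x,0)^2)\,G$, for some nonnegative nondecreasing $C$.

Take $V^0=\Psi(d(x,0)^2)$, with $\Psi$ smooth and convex and $\Psi'\ge C$. Then every $V^0+x^TB^iz^i$ is convex along geodesics, so every $\Lambda$ is geodesically convex. The Schwarz inequality, feasibility and stationarity give

$$\textstyle\sum\lambda^iF^i(x)\ge\Lambda(x)\ge\Lambda(u)+\Lambda'(u;\log_ux)=\Lambda(u).$$

The last assertion follows from Corollary 3.1. ∎

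Admissible choices for $V^i$ and the components of $g$ include $|\dot x|^2-1$ and $d(x,\xi(t))^2-1$, where $\xi$ is a smooth curve.

## 7. Related Problems

We first consider natural boundary values, where the ends are free. The functionals of Section 4 remain invex on $K$. Those of Section 5 do not, unless $M$ is flat.

**Theorem 7.1** (Natural Boundary Values). *If $M$ is not flat and $\Phi_{r,W}$ is invex on $K$, then $r=1$.*

*Proof.* By Theorem 3.2, only $r=2$ has to be excluded. By Theorem 3.1, $P=\mathrm{Id}$ and $S=0$ on all of $I$. Hence (3.2) shows that $\partial_s^2\Phi_{2,W}\ge0$ for every geodesic variation.

Take a smooth pair $(u,v)$ with arbitrarily prescribed values $u_0,p_0,v_0,w_0$ at $t=1$, and let $Q_0$ be its second variation. Let $\tilde p,\tilde v,\tilde w$ be the values at $1-\tau$. Fix $N\in\mathbb R$. On $[1-\tau,1]$ replace the pair by the continuation given, in a parallel frame, by

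$$p=\tilde p+N\theta\tilde v,\qquad v=\tilde v+\tau\theta\tilde w,\qquad\theta=(t-1+\tau)/\tau .$$

On this interval $a=N\tilde v/\tau$, while $b$, $v\wedge a$ and $W''$ stay bounded as $\tau\to0$. The expression

$$\langle v,\Theta(p,v,w)\rangle=4\langle R(v,p)w,v\rangle+\langle(\nabla_vR)(v,p)p,v\rangle$$

does not change when a multiple of $v$ is added to $p$. By (2.1), the second variation therefore tends to

$$Q_0+2N\langle v_0,\Theta(p_0,v_0,w_0)\rangle .$$

This is nonnegative for every real $N$, so $\langle v,\Theta\rangle\equiv0$. Comparing $w=p$ with $w=0$ gives $k\equiv0$, a contradiction. ∎

We end with a finite dimensional counterpart. When $\sec\le0$, let $m(x,z)$ be the geodesic midpoint of $x$ and $z$. The second order difference of [1] is $d(y,m(x,z))$.

**Theorem 7.2** (Second Order Differences). *Let $\sec\le0$ and $c\ge0$. The function*

$$\Delta(x,y,z)=d\big(y,m(x,z)\big)+\frac c8\,d(x,z)^2$$

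*is convex along the geodesics of $M\times M\times M$ if and only if $\nabla R=0$ and $\sec\ge-c^2$.*

*Proof.* Let $\Delta$ be convex. In normal coordinates at $y$,

$$m(x,z)=\tfrac12(x+z)+O\big((|x|+|z|)^3\big).$$

Along a geodesic variation, at each interior time $t$ other than a break point, it follows that

$$2h^{-2}\Delta\big(x_s(t-h),x_s(t),x_s(t+h)\big)\to|a|+c|p|^2\qquad(h\to0).$$

The limit is convex in $s$. Hence $E_{1,c}$ is invex, and Theorem 4.2 gives (4.1).

Conversely, assume (4.1). Let $x(t),y(t),z(t)$ be geodesics. Let $s\mapsto x_s(t)$, $-1\le s\le1$, be the geodesic from $x(t)$ to $z(t)$. Then $a=0$ at $s=\pm1$, and $x_0=m(x,z)$.

We have $d(x,z)^2=2\int_{-1}^1|v|^2ds$ and $\frac12\partial_t^2|v|^2=H+\partial_s\langle a,v\rangle$. Hence

$$D^2d(x,z)^2=4\int_{-1}^1H\,ds. \tag{7.1}$$

By Theorem 4.2, $|a|+c|p|^2$ is convex in $s$. Comparing its values at $s=0,\pm1$ and using (2.1), we get

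$$|a|_{s=0}\le c\int_{-1}^1(1-|s|)H\,ds. \tag{7.2}$$

In a frame parallel in $s$ we have $\partial_s^2p=Ap$, where $A=R(v,\cdot)v$ is constant and positive semidefinite. Thus

$$\partial_s^2H=4\langle Aw,w\rangle+4|Ap|^2\ge0 .$$

So $H(s)+H(-s)$ is nondecreasing on $[0,1]$, which gives $\int_{-1}^1(1-|s|)H\,ds\le\frac12\int_{-1}^1H\,ds$. By (7.1) and (7.2),

$$|a|_{s=0}\le\frac c8D^2d(x,z)^2 .$$

The function $d_\epsilon=(\epsilon^2+d^2)^{1/2}$ is smooth and convex on $M\times M$, and is $1$-Lipschitz in each variable. Hence $D^2d_\epsilon(y,x_0)\ge-|a|_{s=0}$. It follows that $d_\epsilon(y,x_0)+\frac c8d(x,z)^2$ is convex in $t$. Let $\epsilon\to0$. ∎

## 8. Conclusion

With smooth pointwise kernels, second order invexity goes beyond convexity in other coordinates. Among the functionals $\Phi_{r,W}$ of a complete non-flat metric, it occurs for exactly two exponents when the ends are clamped, and for one when they are free. For the scale invariant functionals $E_{r,c}$, the thresholds are exact on symmetric spaces, and the square root case characterizes the symmetric spaces of nonpositive curvature.

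We have not determined all the metrics for which some $E_{2,c}$ is invex, since Theorem 5.2 gives only a sufficient condition. Pseudoinvexity and derivatives of order three or more are also not treated here.
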